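# Network Delays Make the Analysis of Time-to-Live Cache Trees PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tree of Time-to-Live (TTL) caches with object fetch delays, requests that meet an ongoing fetch wait for it and are answered together. The known exact models of such trees have exponential size, and the known fast methods come without error guarantees. We ask whether any method can be both fast and accurate on all trees.

We show that none can, unless PSPACE = BPP. For every fixed $\varepsilon\in(0,1/2)$, it is PSPACE-complete to decide whether the hit probability of one object is at least $1-\varepsilon$ or at most $\varepsilon$. This holds for five-level trees with Poisson requests, exponential TTLs, Erlang link delays of polynomial order, and one Coxian link to the origin that has rare, long stalls. When the delays are set to zero, the hit probability of the same trees can be estimated in randomized polynomial time. We also treat binary trees of unbounded depth in which all distributions are exponential, with rates given in binary. There, comparing the exact hit probability with a threshold is PSPACE-complete, and approximating a link load within any constant factor is PSPACE-hard. The proofs show that request aggregation alone can carry out any polynomial-space computation, even under random timing.

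## 1 Introduction

TTL caches are deployed in name resolution and content delivery, and they are the standard analytical proxy for policies such as LRU [5]. Since objects do not interact, a hierarchy can be analyzed one object at a time. For instantaneous fetches, Berger et al. [3] gave an exact analysis based on Markov arrival processes (MAPs).

Fetch delays, however, are often large compared to inter-request times [1]. Elsayed and Rizk [8] therefore extended the exact analysis to trees with random link delays. They showed that delays change the hit probability substantially and that the renewal approximation then deteriorates. Their model has exponentially many states, which lumping reduces when sibling sub-trees are identical. For large hierarchies, later work replaces the exact model with a graph neural network [7].

This leaves open whether general trees with delays admit an efficient analysis with guaranteed accuracy. The size of the state space does not settle the question. The zero-delay chain is also exponentially large, yet a short simulation estimates its hit probability.

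In this paper, we show that delays create a computational barrier. Without delays, influence travels only from children to parents. With delays, one child's fetch changes the time at which its sibling is served, and hence the time of the sibling's next miss. This feedback suffices for general computation.

The contributions are the following:

- For five-level trees with Poisson requests, exponential TTLs and phase-type (PH) delays, distinguishing a hit probability near 1 from one near 0 is PSPACE-complete (Theorem 1). Estimating the *delay impairment* of [8] is PSPACE-hard as well. The zero-delay problem for the same trees is tractable (Proposition 1).
- For binary trees of unbounded depth with only exponential distributions, exact analysis of the hit probability is PSPACE-complete, and constant-factor approximation of a link load is PSPACE-hard (Theorem 2).

Sect. 2 reviews related work, and Sect. 3 states the model and the results. Sect. 4 builds a deterministic cache tree that computes. Sect. 5 transfers it to random delays and the steady state, and Sect. 6 treats exponential delays. Sect. 7 concludes. Three standard arguments are given in the appendix.

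## 2 Background and Related Work

### 2.1 Analysis of TTL Cache Hierarchies

Fofack et al. [9] analyze lines of TTL caches exactly and trees through a renewal approximation. Berger et al. [3] treat feedforward networks exactly, at a cost exponential in the number of caches. Dehghan et al. [6] analyze a single cache that aggregates requests during a fetch. The tree model with delays used here is that of [8], which is applied to TTL optimization in [7]. The works [3, 7, 8] point out the state explosion of their own methods. We know of no earlier lower bound for trees with delays that applies to every method.

### 2.2 Hardness of Performance Evaluation

Computing blocking probabilities in loss networks is #P-complete [10], and the optimal control of multiclass queueing networks is EXP-complete [12]. Maass [11] showed that networks of spiking neurons can simulate circuits and Turing machines using phase differences between spike trains. We borrow from that work the idea of storing a bit as a time shift relative to a clock. To prevent unintended coincidences we use the convexity device of Behrend [2].

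*How the present results differ from [10, 11, 12]:* A cache tree has no controller, no capacity constraint and no freely chosen wiring. There is a single object, and the branches of our trees interact only by sharing fetches of one common ancestor. Moreover, the hit probability is a stationary average, so no initial state can be prescribed. The tree has to initialize itself and make the outcome of its computation dominate that average.

## 3 System Model and Problem Statement

Consider one object and a rooted tree of $n_c$ caches, whose root is linked to the origin server. The leaves receive independent Poisson request streams. A cache is in state $1$ (object stored), $0$ (object absent) or $F$ (object being fetched). Written as local rules, the model of [8] is as follows.

- **(R1)** A request climbs from its leaf and turns each cache that it finds in state $0$ to $F$. It stops at the first cache found in state $1$ or $F$, or at the origin.
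- **(R2)** A cache in state $F$ runs its link delay whenever its parent is not in state $F$. The origin is never in state $F$. When the delay ends, the cache moves to state $1$.
- **(R3)** A cache moves from state $1$ to state $0$ after an exponential TTL.

All delays and TTLs are independent. Following [8], the tree is called M/M/PH if the delays are PH distributed, and M/M/M if they are exponential. A PH distribution is given by listing its phases, with rational parameters in binary.

The empty state is reachable from every state, so the stationary distribution is unique. As in [8], a request is a *system miss* if, after (R1), all caches from its leaf to the root are in state $F$. The hit probability $P_h$ is the long-run fraction of requests that are not system misses. In [7], a request is instead a miss whenever no cache on this path is in state $1$.

Under zero delay, (R1) turns caches directly to state $1$. The delay impairment is $\eta=1-P_h/P_h|_{\Delta=0}$. The *load* of a link is the long-run number of fetches over it per unit time.

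**Proposition 1.** *For trees with zero delay whose request and TTL rates are positive integers given in unary, a randomized algorithm estimates $P_h$ within $\pm\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

The proof is in Sect. 8.1. Our main result shows what changes when the delays are restored.

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$. Consider M/M/PH trees with five levels whose request and TTL rates are positive integers given in unary. Distinguishing $P_h\ge1-\varepsilon$ from $P_h\le\varepsilon$ is PSPACE-complete, under either definition of a miss. Hardness holds for trees that satisfy $P_h|_{\Delta=0}\ge1-\varepsilon$, have a Coxian origin link, and have Erlang (possibly exponential) delays on all other links.*

**Corollary 1.** *Fix $\varepsilon\in(0,1/2)$. On these trees, no randomized polynomial-time algorithm estimates $P_h$, or $\eta$, within $\pm(1/2-\varepsilon)$ unless PSPACE = BPP. No family of polynomial-size circuits does so unless PSPACE $\subseteq$ P/poly.*

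*Proof.* Apply Theorem 1 with $\varepsilon/3$. Its two cases give $\eta\le\varepsilon/3$ and $\eta\ge1-2\varepsilon/3$, respectively. Comparing an estimate of $P_h$ or $\eta$ with $1/2$ distinguishes them. ∎

The constant answer $1/2$ already estimates $P_h$ within $\pm1/2$. In the worst case, therefore, efficient approximations, simulations and trained models do essentially no better than ignoring the input.

**Theorem 2.** *Consider M/M/M trees of unbounded depth with at most two children per cache and rational rates given in binary.*

1. *Deciding whether $P_h\ge p$ for a given rational $p$ is PSPACE-complete, with misses defined as in [8].*
2. *Approximating the load of a given link within any constant factor is PSPACE-hard.*

Membership in PSPACE is shown in Sect. 8.2. The next three sections prove hardness.

## 4 Computation through Request Aggregation

Fix a language in PSPACE and an input. The *answer* is 1 if the input belongs to the language and 0 otherwise.

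A *Boolean network* has a value $x_v(r)$ at each node $v$ and step $r\ge0$. Each node has a set of input literals of the form $x_u$ or $\neg x_u$, which we view as plain or negated edges from $u$. Initially $x_v(0)=0$. For $r\ge1$, $x_v(r)$ is the OR of the input literals of $v$ at step $r-1$.

**Lemma 1.** *One can construct in polynomial time a Boolean network with a node "out" and integers $s,D$ of polynomial size, where $s$ is at least the input length, such that:*

1. *every walk of $D$ edges contains at least two negated edges;*
2. *$x_{\rm out}(r)$ equals the answer for all $r\ge r_0:=D2^s$.*

The proof is in Sect. 8.3. By padding, we may take $s$ large. Below, "poly" means bounded by a polynomial in $s$, and $o(\cdot)$ refers to $s\to\infty$. We fix a constant integer $\kappa\ge2$ and put
$$K=\kappa^2,\qquad w=K+\tfrac12 .$$

### 4.1 The Deterministic Skeleton

The *skeleton* is a three-level tree with constant delays and zero TTLs, in which a leaf requests the object again as soon as it has received it. The root has delay $w$. Its children are called *hubs*, and a hub with its leaves is a *branch*.

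The completion of a root fetch is a *service*. It *serves* the leaves to which that copy of the object is delivered. At time 0 there is a service of all leaves.

If a hub has delay $W$, we write the delay of one of its leaves as $\theta-W-w$ and call $\theta$ the *period* of the leaf. A leaf served at time $t$ sends its next request at $t+\theta-w$. We say that it is *due* at $t+\theta$, the time at which it would be served if it met no ongoing fetch. All periods will be integers, so the dynamics reduce to two rules.

- **(S1)** If a request finds its hub idle, the branch becomes due at the due time of that leaf. If the branch is then served at $t$, every other leaf of the branch that requests before $t+W$ is served by the same service.
- **(S2)** Let $t$ be the earliest due time of a branch not yet served. The next service occurs at $t$ and serves exactly the branches due in $[t,t+K]$.

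For (S2), note that a branch due at $t'$ reaches the root at $t'-w$. This is before $t$ exactly when $t'\le t+K$. In particular, a branch is served at most $K$ time units before it is due. An advance by $K$ will encode the bit 1.

### 4.2 Construction of the Branches

Time is divided into *rounds* of length $R=17S$, with $S$ chosen below. *Slot* $m$ of round $r$ is the time $rR+mS$. A *clock* branch has a single leaf of period $R$. There are three further types of branches.

**Carriers** move a bit from one round to the next. A carrier is periodically realigned with the clock and then loses its bit. We therefore use many carriers per literal, with different prime cycle lengths.

There is one carrier $\gamma=(\chi,\ell,k)$ for every literal $\chi$, every $\ell$ among the first $4s$ primes, and every $k\in\{1,\dots,\ell-1\}$. Let $\bar\ell$ be the largest of these primes. Number the carriers $g=1,\dots,G$ and put
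$$M=35\bar\ell G^2,\qquad c_\gamma=4K(1+gM+g^2M^2).$$
For integers $m,m',m''\in[1,17\bar\ell]$ we have
$$mc_\gamma=m'c_{\gamma'}\ \Longrightarrow\ m=m',\ \gamma=\gamma', \tag{1}$$
$$m'c_{\gamma'}=mc_\gamma+m''c_{\gamma''}\ \Longrightarrow\ m'=m+m'',\ \gamma=\gamma'=\gamma''. \tag{2}$$
Both follow by dividing by $4K$ and comparing digits in base $M$. In (2), the digits give $m'=m+m''$, $m'g'=mg+m''g''$ and $m'g'^2=mg^2+m''g''^2$. Strict convexity of the square then forces $g=g'=g''$.

Define
$$\alpha_\gamma=(17k-3)c_\gamma,\qquad \beta_\gamma=(17k+9)c_\gamma+K\,\mathbf 1_{\{\chi\text{ is negated}\}} .$$

**Gates** read a carrier in slot 9 and write in slot 14. The gate $(\gamma,q)$ reads carrier $\gamma$ and has the integer *target* $q$. We include the following gates.

- For each node $v$, each carrier $\gamma$ of an input literal of $v$, and each carrier $\gamma'$ of $x_v$ or $\neg x_v$, there is a gate $(\gamma,\alpha_{\gamma'})$.
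- For each carrier $\gamma$ of the literal $x_{\rm out}$ and each $j=1,\dots,K-1$, there is a gate $(\gamma,q_j)$, with $q_j$ defined below.

**Runners** turn the answer into load at the root. There are $K$ of them, numbered $i=0,\dots,K-1$.

Let $N$ be the total number of branches, and put
$$C=17\bar\ell\max_\gamma c_\gamma,\quad c_*=400K^2NC,\quad B=35KNc_*,\quad S=20NB,$$
$$n_j=(17j-3)N,\qquad q_j=n_jc_*-\tfrac12 j(j+3).$$
All these numbers are poly. The branches have the following parameters.

| Branch | Hub delay $W$ | Periods of its leaves |
|---|---|---|
| clock | $R-w$ | $R$ |
| carrier $\gamma=(\chi,\ell,k)$ | $10B$ | $S+c_\gamma$ and $\ell R+1$ |
| gate $(\gamma,q)$ | $5S/2$ | $5S+q-\beta_\gamma$, $\ 9S+\beta_\gamma$ and $R+1$ |
| runner $i$ | $10B$ | $S/N+c_*+i$ and $2KR+1$ |

The *cycle* of a carrier, gate or runner lasts $\ell$, $1$ or $2K$ rounds, respectively. The last leaf listed for such a branch is its *reset leaf*. Multiples of $S/N=20B$ are called *ticks*. The *offset* of a time is its signed distance from the nearest tick.

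### 4.3 Simulation of the Network

For $\gamma=(\chi,\ell,k)$, let $y_\gamma(r)$ be the value of $\chi$ at step $r-1$ if $r\equiv k\pmod\ell$, and let $y_\gamma(r)=0$ otherwise. In particular, $y_\gamma(0)=0$. No integer $1\le r<2^{4s}$ is divisible by $4s$ distinct primes. For these $r$ we thus have
$$\bigvee_{\gamma\text{ carrier of }\chi}y_\gamma(r)=\text{the value of }\chi\text{ at step }r-1. \tag{3}$$

**Lemma 2.** *The following hold in all rounds $r<2^{4s}$.*

1. *The clock is served at $rR$, and no other leaf is due at that time.*
2. *The gate $(\gamma,q)$ is served in slot 9 at offset $\beta_\gamma-Ky_\gamma(r)$. It is due in slot 14 at offset $q-Ky_\gamma(r)$.*
3. *In slot $m$ of its cycle, $1\le m<17\ell$, a carrier $\gamma=(\chi,\ell,k)$ of $x_v$ or $\neg x_v$ is served at offset $mc_\gamma$ if $m<17k-3$. Otherwise it is served at offset $mc_\gamma-Kx_v(r')$, where $r'$ is the round containing slot $17k-3$ of that cycle.*
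4. *Inside a cycle, runners share services only with each other and, at tick $n_j$ of the cycle, with the gates of target $q_j$.*

*Proof.* We use induction on time. The induction also shows that all due times have offsets of absolute value at most $B$, and that each cycle starts with a common service of the whole branch and the clock.

*Inside a branch.* The hub of a carrier or runner is busy for about half a tick. Its first leaf therefore finds the hub idle at each slot or tick, respectively, until the end of the cycle. There the reset leaf is due at offset 1, and the first leaf is due at an offset in $[3K,B]$. By (S1), they are served together.

In a gate, the first leaf is due in slot 5 and occupies the hub until about slot 7.5. The second leaf is due in slot 9 at offset $\beta_\gamma$ and finds the hub idle. The first leaf, now due in slot 10, joins it. The first leaf is next due in slot 14, at an offset $q-\beta_\gamma$ larger than that of the slot-9 service, and it occupies the hub until about slot 16.5. The reset leaf is due in slot 17 and is joined by the other two, which are due in slots 18 and 19. Note that the offset of the slot-5 service has no later effect.

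*Slot 0.* The clock is due at offset 0, and the reset leaves due in this slot are at offset 1. All other branches are due at offsets of at least $3K$. This gives statement 1 and starts the new cycles.

*Runners.* Let $1\le n\le34KN$. At tick $n$ of a cycle, the offset of a runner's first leaf differs from $nc_*$ by at most $nK\le c_*/10$. The only other branches with offsets above $c_*/10$ are the gates with a target $q_j$, in slots 5 and 14. Their offsets are within $c_*/10$ of $n_jc_*$. They can thus meet a runner only at tick $n=n_j$, which is a slot 14. This gives statement 4.

*Separation of the other branches.* Each remaining due offset is within $K$ of a nominal *position* that is a multiple of $4K$. A carrier has position $mc_\gamma$. A gate $(\gamma,q)$ has position $(17k+9)c_\gamma$ in slot 9. If $q=\alpha_{\gamma'}$, it has position $\alpha_{\gamma'}-(17k+9)c_\gamma$ in slot 5 and position $\alpha_{\gamma'}$ in slot 14.

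Branches with different positions are due at least $2K$ apart and never share a service. By (1), carriers do not meet each other. If a gate met a carrier in slot 5, then (2) would give $17k-3=17k+9+m''$, which is impossible. By (1), only the following two kinds of meetings between gates and carriers remain.

*Slot 9.* The gates reading $\gamma$ are all due at offset $\beta_\gamma$. The carrier has their position exactly when $r\equiv k\pmod\ell$. In other rounds, the gates are served when due. If $r\equiv k$, the carrier is due at offset $(17k+9)c_\gamma-Kx_u(r-1)$, where $u$ is its node.

- For $\chi=x_u$, the gates are due $0$ or $K$ after the carrier, according as $x_u(r-1)$ is 0 or 1.
- For $\chi=\neg x_u$, they are due $K$ or $2K$ after it.

By (S2), the gates are advanced by $K$ if the literal is true and are served when due otherwise. The carrier is unaffected. This gives statement 2.

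*Slot 14.* Let $\gamma'$ be a carrier of $x_v$ or $\neg x_v$. The gates with target $\alpha_{\gamma'}$ are due at offsets $\alpha_{\gamma'}-Ky_\gamma(r)$. In slot $17k'-3$ of its cycle, $\gamma'$ is due at offset $\alpha_{\gamma'}$. All of them are served at the smallest of these offsets. By (3), and since $y_\gamma(0)=0$, this offset is $\alpha_{\gamma'}-Kx_v(r)$. This gives statement 3. ∎

### 4.4 From the Answer to the Load at the Root

**Lemma 3.** *Consider a runner cycle that lies within rounds $r_0+1,\dots,2^{4s}-1$. Averaged over this cycle, the number of services per round is at most $34N$ if the answer is 1, and at least $8KN$ if the answer is 0.*

*Proof.* Suppose that the answer is 1. By (3), the gates with target $q_j$ are served in slot 14 at offset $q_j-K$, so their service takes no branch due after offset $q_j$. Since $q_j<n_jc_*$, it takes no runner. Hence at each tick $n$ inside the cycle the runners are due at offsets $nc_*+i$ and are all served at offset $nc_*$. They need $17N$ services per round, and every other branch needs at most 17.

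Suppose that the answer is 0. The gates with target $q_j$ are now due at offset $q_j$. We claim that runners $0,\dots,K-j$ stay together until tick $n_j$, where runner $i$ is due at offset $q_j+j+1+i$. This holds for $j=1$, since $q_1+2=n_1c_*$.

Given the claim for $j$, the service at offset $q_j$ takes runners $0,\dots,K-j-1$. Runner $K-j$ is due $K+1$ after this service and misses it. The claim for $j+1$ follows from
$$q_j+(n_{j+1}-n_j)c_*=q_{j+1}+j+2 .$$
A runner that has been left behind is more than $K$ later than all runners of smaller index, and it has a larger period. So it is served alone for the rest of the cycle.

After tick $n_{K-1}$, all $K$ runners are therefore served separately. The ticks $17KN\le n<34KN$ alone contribute $17K^2N$ services to a cycle of $2K$ rounds. ∎

### 4.5 Every Service Is Tied to the Clock

The computation lasts exponentially long, so timing errors must not accumulate along with the data. A *leader* of the service at $t>0$ is a leaf served by it that is due exactly at $t$. By (S2), a leader exists. The previous service of a leader is called a *predecessor* of $t$. Put
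$$H=(2K+D+2\bar\ell+2)R .$$

**Lemma 4.** *Starting from any service before round $2^{4s}$, every chain of predecessors reaches a multiple of $R$ after going back in time by at most $H$.*

*Proof.* We follow the chain backward through the meetings listed in the proof of Lemma 2.

- A gate that leads in slot 5 or 9 takes the chain to a multiple of $R$.
- Runners take the chain, within $2K$ rounds, to the start of their cycle or to a gate in slot 14.
- A carrier takes the chain, within $\bar\ell$ rounds, to the start of its cycle or to a meeting with gates.

The chain can thus continue only through *hops* of the following form. From a slot-14 service for node $v$ in round $r$, it follows a gate to slot 9. It then follows that gate's carrier $\gamma$ to the slot-14 service for the carrier's node $u$ in round $r-1$. A hop traverses an edge of the network backward.

The gate leads in slot 14 only if $y_\gamma(r)=x_v(r)$. The carrier leads the gate's slot-9 service only if $r\equiv k\pmod \ell$ and, for a negated literal, $x_u(r-1)=0$. Hence a hop along a plain edge has $x_u(r-1)=x_v(r)$. A hop along a negated edge has $x_v(r)=1$ and $x_u(r-1)=0$.

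A sequence of hops therefore contains at most one negated edge. By Lemma 1, it has fewer than $D$ hops, each lasting one round. The parts of the chain before and after the hops take at most $2K+2\bar\ell+2$ rounds in total. ∎

## 5 Hardness for M/M/PH Cache Hierarchies

### 5.1 The Stochastic Tree

Insert a cache, called a *relay*, above every hub and above every leaf outside the clock branch. Give the clock hub two leaves, $z_0$ and $z$, in place of its single leaf. The resulting tree has five levels. Put
$$\nu=f=H^{10},\qquad \rho=2^{-2s},\qquad \sigma=\frac{R}{\rho N\kappa}.$$

- Relays, $z_0$ and $z$ have exponential delays of rate $\nu$.
- Hubs and the other leaves have Erlang delays with $f$ phases, whose means are their skeleton delays.
- The root has an Erlang delay with $f$ phases and mean $w$. With probability $\rho$, it is followed by an exponential *stall* of mean $\sigma$. This is a Coxian distribution.
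- All TTL rates and request rates equal $\nu$, except at $z$. That leaf has mean TTL $\kappa R$ and request rate $\kappa\nu n_c$.

The leaf $z$ receives at least a fraction $1-1/\kappa$ of all requests. Multiplying every rate by $\kappa R$ leaves $P_h$ unchanged and turns the request and TTL rates into integers of size poly. We work with the unscaled rates.

Call the tree *blocked* if all caches are in state $F$. Every non-root cache with an $f$-phase delay is the only child of its relay. In a blocked tree, therefore, none of these delays has started. When the root completes, we obtain the starting configuration of the skeleton.

### 5.2 Tracking the Skeleton

**Lemma 5.** *Suppose that the root completes at time 0 in a blocked tree, and suppress all further stalls. With probability $1-2^{-\Omega(s)}$, the tree performs the services of the skeleton up to skeleton time $2^{3s}R$, serving the same leaves. The service at skeleton time $t$ occurs at time $t+e(t)$, where $e(0)=0$ and*
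$$|e(t)-e(t')|\le\frac{|t-t'|+6H}{H^2}. \tag{4}$$

*Proof.* Drive the exponential transitions by Poisson clocks, and draw the Erlang delays of each link in advance. Put $\xi=H^{-3}$ and $\delta=H^{-2}$. Let $\mathcal G$ be the event that

- no Poisson clock of rate at least $\nu$ has a gap longer than $\xi$ before time $2^{4s}R$, and
- the first $2^{4s}R$ delays of each $f$-phase link are within $\xi$ of their mean.

A given interval of length $\xi/2$ is empty with probability at most $e^{-\nu\xi/2}$. The Erlang means lie in $[1,H]$, so by the Chernoff bound one delay fails with probability at most $2\exp(-f\xi^2/(4H^2))=2e^{-H^2/4}$. Since $H\ge4s$, a union bound shows that $\mathcal G$ fails with probability $2^{-\Omega(s)}$. Assume $\mathcal G$.

We construct a candidate trajectory. After each service, deliver the object to the leaves prescribed by the skeleton, using the actual delays, TTLs and request times. Let each service occur one actual root delay after the earliest request of its leaders.

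For the clock, use the request sent by its hub. After completing, this hub expires within $\xi$. The leaf $z_0$ then needs at most $3\xi$ to finish its delay, expire and request. The leaf $z$ can only bring the hub's request forward. So the clock hub requests again within $4\xi$ of its completion.

For a service, a hub completion or a request of the skeleton, let $e$ be its candidate time minus its skeleton time. Then:

- the error of a service is within $\delta$ of the error of one of its predecessors;
- the error of any other event is within $\delta$ of the error of the service that caused it, which lies at most $H$ earlier;
- consecutive clock services have errors within $\delta$ of each other, as the clock is their only leader.

By Lemma 4, the error of an event at skeleton time $t$ is within $(H+1)\delta$ of the error of some clock service in $[t-2H,t]$. The errors of any two events thus differ by at most $2(H+1)\delta+\delta(|t-t'|+2H)$. This proves (4) for all these events.

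It remains to check that the candidate obeys (R1)–(R3). Distinct skeleton times differ by at least $1/2$. By (4), the corresponding events keep their order and stay at least $1/4$ apart. Requests have half-integer skeleton times. Services, and completions of hubs other than the clock hub, have integer skeleton times.

After a completion, the waiting relays below it finish, and all copies involved expire, in much less than $1/4$. Each request therefore finds its hub and the root in state $0$ or $F$ as in the skeleton, up to the order of requests with equal skeleton times. Each root fetch is started by a leader, and no running delay outside $z_0$ and $z$ is paused. Hence the candidate is the actual trajectory. ∎

### 5.3 Stalls Initialize the Tree

**Lemma 6.** *Start from any state, and suppose that the root, once in state $F$, stays there. The time until the tree is blocked has second moment at most poly.*

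*Proof.* Call a cache *settled* if its ancestors are settled and it is either in state $0$, or in state $F$ together with all its ancestors. By (R1) and (R2), a settled cache stays settled. The root is settled within one TTL. A cache with a settled parent becomes settled within its residual delay plus one TTL. Once a leaf is settled, its next request leaves its whole path in state $F$.

The time in question is thus bounded by a sum of poly many delays, TTLs and inter-request times. None of them is a stall, so each has second moment poly. ∎

In particular, the time until the root next enters state $F$ has second moment poly from every state.

### 5.4 Proof of Theorem 1

Choose $\kappa\ge40/\varepsilon$. Time alternates between stalls and *runs*. The states at the ends of stalls form a finite Markov chain, which we take to be stationary. Let $U$ be the length of a run. The long-run fraction of time spent in stalls is
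$$\varphi=\frac{\sigma}{\sigma+\mathrm E[U]} .$$
Since $\sigma\ge2^{2s}$, Lemma 6 shows that a stall ends in a blocked tree with probability $1-2^{-\Omega(s)}$. It also shows that the tree is blocked for at least a fraction $\varphi-o(1)$ of the time.

*Length of a run.* Let $J$ be the index of the first root fetch in the run that stalls. It is geometric with mean $1/\rho$ and independent of the trajectory with stalls suppressed. By Lemma 6, $\mathrm E[U^2]\le\mathrm{poly}/\rho^2$.

Call the run *bad* if it does not start from a blocked tree, if the event of Lemma 5 fails, or if $J>2^{3s}$. This has probability $2^{-\Omega(s)}$. By the Cauchy–Schwarz inequality, bad runs contribute at most $2^{-\Omega(s)}/\rho$ to $\mathrm E[U]$ and to $\mathrm E[J]$.

Let $t_J$ be the time of the $J$-th skeleton service after time 0. In a run that is not bad, $t_J\le2^{3s}R$, because every round has a service. By (4), $U=(1+o(1))t_J+O(1)$. The first $r_0+O(K)$ rounds account for only $2^{s+o(s)}$ time units and services. Lemma 3 therefore gives
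$$\mathrm E[U]\ge(1-o(1))\frac{R}{34N\rho}=(1-o(1))\frac{\kappa\sigma}{34}\qquad\text{if the answer is 1},$$
$$\mathrm E[U]\le(1+o(1))\frac{R}{8KN\rho}=(1+o(1))\frac{\sigma}{8\kappa}\qquad\text{if the answer is 0}.$$
For large $s$, we obtain $\varphi\le35/\kappa$ in the first case and $\varphi\ge1-1/\kappa$ in the second.

*Answer 0.* In a blocked tree, every request is a miss under both definitions. Poisson arrivals see time averages, so
$$P_h\le1-\varphi+o(1)\le2/\kappa\le\varepsilon .$$

*Answer 1.* A request that finds $z$ in state $1$ is a hit under both definitions. We bound the expected time, not counting stalls, that $z$ needs to return to state $1$ after an expiry. The bound holds from every state.

The next request at $z$ and the delay of $z$ take at most $2/\nu$ on average. In addition, $z$ is paused while the clock hub is in state $F$. After each completion of the hub, $z$ finishes before the hub's TTL expires with probability $1/2$. So $z$ waits through at most two hub fetches on average.

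By the same argument, the relay above the hub waits through at most two root fetches on average. A hub fetch, or its remainder, thus has mean length at most $2w+1/\nu+(R-w)$ outside stalls. The total for $z$ is at most
$$2/\nu+2(R+w+1/\nu)\le3R .$$
Since $z$ expires at rate at most $1/(\kappa R)$, it is out of state $1$ for at most a fraction $\varphi+3/\kappa$ of the time. Hence
$$P_h\ge1-\frac1\kappa-\varphi-\frac3\kappa\ge1-\frac{39}\kappa\ge1-\varepsilon .$$

*Zero delay.* Here $z$ is refilled by its next request, so it is in state $1$ with probability at least $1-1/\kappa$. Thus $P_h|_{\Delta=0}\ge1-2/\kappa\ge1-\varepsilon$, whatever the answer.

The tree is constructed in polynomial time, which completes the proof. ∎

## 6 Hardness for M/M/M Cache Hierarchies

To prove Theorem 2, we modify the tree of Sect. 5.1 as follows.

1. Delete $z$ and remove the stall from the root delay.
2. Wherever a cache has more than two children, connect them to it through a binary tree of relays.
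3. Replace each $f$-phase link by a line of $f$ exponential links, one for each phase.
4. Add a new root, the *shield*, with mean TTL $\tau=2^{2s}$ and an exponential delay of mean $\tau^3$.
5. Let $\gamma=(x_{\rm out},2,1)$ and $\beta=\beta_\gamma$. Let $b$ be the leaf of period $\theta=9S+\beta$ in the gate $(\gamma,q_1)$. Raise its request rate to $\tau^6$.
6. Set the TTL rate of every cache except the shield to $2^{s^2}$.

This is a binary M/M/M tree of polynomial description length.

Apart from the TTL rates in step 6, all rates are $2^{O(s)}$. With probability $1-2^{-\Omega(s)}$, therefore, every copy stored below the shield before time $2^{4s}R$ expires before the next request or completion. On this event, each line behaves exactly like the Erlang link it replaces. The new relays add $O(N\xi)$ to each delivery, and the total error per delivery remains below $\delta$. So Lemma 5 holds for the former root as long as the shield stores the object. Lemma 6 holds from every state in which the shield is not in state $1$.

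The shield cycles through the states $1$, $0$ and $F$, with mean durations $\tau$, $\tau_0\le\mathrm{poly}$ and $\tau^3$. By Lemma 6, a stationary cycle starts from a blocked tree with probability $1-2^{-\Omega(s)}$. The former root then completes after its own delay, and the skeleton starts. With probability $1-2^{-\Omega(s)}$, the shield expires between rounds $2r_0$ and $2^{3s-1}$. Call a cycle *bad* if one of the events in this or the preceding paragraph fails.

### 6.1 Link Load

Consider the link directly below the shield. The number of fetches over it in a cycle is at most one more than a Poisson count of rate poly over the shield's TTL. By the Cauchy–Schwarz inequality, bad cycles contribute $2^{-\Omega(s)}\tau$ to its mean.

By Lemmas 3 and 5, the load is at most $(1+o(1))\,34N/(R\tau^2)$ if the answer is 1. It is at least $(1-o(1))\,8KN/(R\tau^2)$ if the answer is 0. Since $K$ is an arbitrarily large constant, statement 2 of Theorem 2 follows.

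### 6.2 Exact Hit Probability

While the shield is in state $1$, every request is a hit. Let $A$ be the expected time per cycle during which the shield is not in state $1$ but a request at $b$ would be a hit. By Lemma 6, $A\le\mathrm{poly}$, and bad cycles contribute $o(1)$ to it. The other leaves receive a fraction $\mathrm{poly}/\tau^6$ of the requests. Hence
$$P_h=\frac{\tau+A}{\tau+\tau_0+\tau^3}+o(\tau^{-3}),\qquad\text{so}\qquad \tau^3P_h=\tau+A+o(1). \tag{5}$$

To compute $A$, consider the trajectory in which the shield never expires. Let $a_0<a_1<\cdots$ be the starting times of those fetches of the former root that serve $b$. Now let the shield expire at a time $u\in(a_{j-1},a_j)$.

Fetches started before $u$ are delivered as before. While the copy fetched at $a_{j-1}$ travels to $b$, some cache on the path below the shield stores it or is running its delay. No request climbs past this cache, so no request at $b$ is a system miss.

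After this delivery, $b$ expires and requests at time $a_{j-1}+\theta+o(1)$. This request would have been served by the fetch starting at $a_j>u$. It is therefore a system miss, as are all later requests at $b$ until the shield completes. The shield completes before time $a_{j-1}+\theta+1$ only with probability $O(H/\tau^3)$. So the time counted by $A$ is $a_{j-1}+\theta-u+o(1)$.

Put $g_j=a_j-a_{j-1}$. The integral of $a_{j-1}+\theta-u$ over $u\in(a_{j-1},a_j)$ is $\theta g_j-g_j^2/2$. The expiry time $u$ is exponential and independent of the $a_j$. Over two rounds, its density is constant up to a factor $1+O(R/\tau)$. By (4), each $g_j$ is within $7/H$ of its skeleton value. After round $r_0$ these values repeat every two rounds, by Lemma 2. Consequently,
$$A=\theta-\frac1{4R}\sum_j g_j^2+o(1), \tag{6}$$
where the sum runs over the four skeleton gaps of two consecutive rounds.

If the answer is 0, the gaps in every round are $9S+\beta$ and $8S-\beta$. Then $A=A_0+o(1)$, where
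$$A_0=\theta-\frac{(9S+\beta)^2+(8S-\beta)^2}{2R}.$$

If the answer is 1, the gaps in odd rounds become $9S+\beta-K$ and $8S-\beta+K$. The sum in (6) decreases by $2K(S+2\beta)-2K^2\ge2KS$. Thus $A\ge A_0+K/34-o(1)$.

By (5), for large $s$ the answer is 1 exactly when
$$P_h\ge p:=\frac{\tau+A_0+K/68}{\tau^3}.$$
The threshold $p$ is computable in polynomial time. This proves statement 1 of Theorem 2. ∎

## 7 Conclusions

Fetch delays let sibling caches influence each other through shared fetches, and this suffices for general polynomial-space computation. With PH delays, the hit probability of a five-level tree admits no efficient estimate with a nontrivial constant error guarantee unless PSPACE = BPP, although the zero-delay problem is tractable. Exact analysis is PSPACE-complete even for binary M/M/M trees. Efficient methods with guarantees must therefore rely on additional structure, such as the symmetry exploited in [8].

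These are worst-case statements. The hard trees have finely tuned, nearly deterministic path delays, and Theorem 1 uses an exponentially rare and exponentially long stall at the origin. We do not settle the complexity of two-level trees, or of estimating $P_h$ within a constant additive error in M/M/M trees.

## 8 Appendix

### 8.1 Proof of Proposition 1

Run two copies of the chain, one started empty and one stationary. Give them the same requests and the same Poisson expiry clocks, where a ring of the clock sets the cache to state $0$.

Under zero delay, a sub-tree evolves independently of its ancestors. If the copies agree on all proper descendants of a cache, that cache receives the same requests in both. From the next ring of its expiry clock on, the copies agree at that cache too.

Let the tree have $h$ levels. Allot one time interval of length $\ln(2n_c/\varepsilon)$ to each level, from the bottom up. All TTL rates are at least 1. With probability at least $1-\varepsilon/2$, every expiry clock therefore rings in the interval of its level, and the copies agree at time $h\ln(2n_c/\varepsilon)$.

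Since the rates are given in unary, simulating up to this time takes polynomially many events with high probability. At the end, draw a leaf in proportion to its request rate and record whether a request there would hit. The average of $O(\varepsilon^{-2})$ independent trials is within $\varepsilon$ of $P_h$ with probability at least $2/3$. ∎

### 8.2 Membership in PSPACE

Let $n$ be the input length. The chain has $2^{n^{O(1)}}$ states, and each entry of its generator $\mathbf Q$ is computable in polynomial time. The stationary vector is the unique solution of $\pi\mathbf Q=0$ and $\pi\mathbf 1=1$, and $P_h$ is an explicit linear function of $\pi$. After clearing denominators, Cramer's rule reduces the comparison of $P_h$ with a rational number to integer determinants, sums and products.

Integer determinants are computable by logspace-uniform circuits of polynomial size and polylogarithmic depth [4], as are sums and products. Such circuits can be evaluated in polylogarithmic space [13]. On our exponentially large matrices, whose entries are recomputed on demand, this takes space polynomial in $n$. ∎

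### 8.3 Proof of Lemma 1

Take a deterministic polynomial-space machine for the language. Choose $h$ of polynomial size so that the machine halts on the input in fewer than $2^h$ steps. Let halting configurations be fixed points of its transition map.

Define a map $\Phi$ on triples consisting of a counter modulo $2^h$, a configuration and an output bit.

- If the counter is 0, set the output bit to 1 if the configuration is accepting and to 0 otherwise. Then replace the configuration by the initial one.
- If the counter is not 0, perform one step of the machine. Invalid encodings may be treated arbitrarily.

In both cases, increment the counter. From any triple, the output bit equals the answer after $2^{h+1}$ iterations and keeps this value. Let $s\ge h+1$ be the bit length of a triple, padded to at least the input length.

The map $\Phi$ has a polynomial-size circuit of OR and NOT gates. Insert identity nodes so that each layer reads only the preceding layer. Append two layers of negations, and identify the last layer with the input layer. This gives a Boolean network with $D$ cyclically arranged layers.

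Every walk of $D$ edges enters both negation layers, which proves statement 1. The input layer at step $r+D$ is the image under $\Phi$ of the input layer at step $r$. For $r\ge D2^s$, it has undergone at least $2^s$ iterations. Taking "out" to be the output bit of this layer proves statement 2. ∎
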